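# On the Advantage of Deep Networks in Sparse Recovery: A Separation Under Learning With Errors

Claude

*Autonomous unpublished manuscript*

***Abstract*—This paper asks whether a neural network built for one measurement matrix can solve a sparse recovery problem that no efficient algorithm can solve when given that matrix. We construct random matrices with $O(k\log N_x)$ rows and polynomially bounded norm for which this happens. Here $N_x$ is the signal length and the sparsity $k$ is a fixed power of $N_x$. With high probability, a ReLU network of polynomial size recovers every real $k$-sparse vector in the unit ball, with error at most the noise level. Polynomially many samples suffice to learn a network with nearly this expected error. In contrast, under the Learning With Errors assumption with polynomial modulus, there is a distribution of sparse vectors on which every efficient algorithm does almost as badly as the zero estimate, even with training data and without noise. The signals are not assumed to be quantized. The main tool is a sparse hashing matrix whose measurements determine any sparse vector up to integer combinations of a bounded number of real amplitudes.**

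## I. Introduction

In a linear inverse problem one observes

$$\mathbf y=\mathbf A\mathbf x+\mathbf e \tag{1}$$

and seeks $\mathbf x\in\mathbb R^{N_x}$. The matrix $\mathbf A\in\mathbb R^{N_y\times N_x}$ is known, and $\|\mathbf e\|_2\le\eta$. When $N_y<N_x$, the usual assumption is that $\mathbf x$ has at most $k$ nonzero entries.

Classical methods, such as basis pursuit denoising (BPDN), greedy pursuit and iterative thresholding [2], take both $\mathbf A$ and $\mathbf y$ as input. A deep neural network (DNN) is prepared for one matrix and afterwards receives only $\mathbf y$.

Amjad, Sokolić and Rodrigues [1] suggested that a DNN may have error $O(\eta)$ where classical methods fail. Their argument presumes that a network with small weights fits the training set, and their bound needs more than $(N_x/k)^k$ samples. That many samples would cover every possible support. Two questions therefore remain:

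- *Can a network of polynomial size recover all sparse vectors to the noise level in a problem where every efficient algorithm fails?*
- *Can this accuracy be learnt from polynomially many samples?*

We answer both for a specially constructed ensemble with $k\approx N_x^{1/100}$, $N_y=O(k\log N_x)$ and $\|\mathbf A\|\le N_x^{O(1)}$. For any fixed $\varepsilon>0$, we show that:

(i) with high probability, a polynomial-size network has error at most $\eta$ for all real $k$-sparse vectors in the unit ball and all admissible noise (Theorem 2);

(ii) empirical loss minimization has expected error $\eta+o(1)$ from polynomially many samples, for every data distribution (Corollary 1);

(iii) under the Learning With Errors (LWE) assumption, every efficient algorithm has expected error at least $1-\varepsilon$ on a certain distribution of sparse unit vectors, even when $\mathbf e=\mathbf 0$ (Theorem 3).

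Corollary 2 extends these results to every sparsity exponent in $[1/100,1)$. As in [1], the matrix is not normalized. If it is rescaled to have norm one, the error in (i) becomes $N_x^{O(1)}\eta$, and (iii) is unchanged.

Earlier network guarantees are of a different kind. Unrolled networks [3], [4] accelerate classical iterations, and learned weights can relax the conditions that a particular iteration needs [5]. Training examples can also help where $\ell_1$ minimization fails, for signals related to those examples [7]. Bamberger, Heckel and Krahmer [6] obtain stable networks whenever the restricted isometry constant of order $2k$ is below one, but with no bound on their size. Colbrook, Antun and Hansen [8] exhibit accurate networks that cannot be computed, where the obstacle is the finite precision of the input. On the other side, hardness results for sparse regression [9], [10] and for unique decoding [11] do not provide small decoders for the hard instances.

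The closest results concern discrete unknowns. Preprocessing a lattice permits decoding at distances not known to be reachable otherwise [12], [13], and LWE yields trapdoor functions on short integer vectors [14], [15]. These methods reduce measurements modulo an integer, which does not apply to arbitrary real amplitudes. Our main contribution, Theorem 1, removes this obstacle. To our knowledge, the resulting separation is the first under a standard assumption for uniform recovery of real sparse vectors.

Several tools are borrowed. Peeling on expanders comes from [18], [19]. The principle that frequent cancellation forces arithmetic structure, and the rank reduction in Lemma 5, come from inverse Littlewood–Offord theory [20]. Real kernels with many sparse integer vectors are used in [21]. The lower bound uses the lossiness method of [14], [16], [17].

Section II fixes the model. Section III analyses the hashing matrix. Sections IV and V give the bounds for networks and for efficient algorithms, and Section VI concludes.

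## II. Setup

The signal space is that of [1]:

$$\mathcal X=\{\mathbf x\in\mathbb R^{N_x}:\|\mathbf x\|_0\le k,\ \|\mathbf x\|_2\le1\}.$$

A data distribution $\mu$ is any distribution of pairs $(\mathbf x,\mathbf y)$ with $\mathbf x\in\mathcal X$ and $\|\mathbf y-\mathbf A\mathbf x\|_2\le\eta$. For a regressor $\Xi$, the expected loss is $l_{\exp}(\Xi)=\mathbb E\|\Xi(\mathbf y)-\mathbf x\|_2$. The empirical loss $l_{\rm emp}(\Xi)$ is the corresponding average over $m$ independent samples.

A *network* alternates affine maps with the entrywise ReLU $[\cdot]_+$, and has rational parameters. Its *size* is the number of bits needed to write down its architecture and parameters. Size therefore bounds depth, width and precision.

**Definition 1.** An *efficient algorithm* for a random matrix $\mathbf A$ is a family of randomized Boolean circuits of size polynomial in $N_x$. It receives $\mathbf A$, $\mathbf y$ and polynomially many training pairs, and outputs a rational vector. It may depend on the laws of $\mathbf A$ and $\mathbf x$, but not on their realizations.

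This covers all polynomial-time reconstruction methods. It also covers polynomial-time training followed by evaluation of the trained network.

**Assumption 1 (LWE).** Let $n=n(d)$ and the prime $p=p(d)$ be polynomially bounded. Let $\mathbf B\in\mathbb Z_p^{n\times d}$ and $\mathbf s\in\mathbb Z_p^d$ be uniform. Let $\mathbf w$ have independent $\mathcal N(0,d)$ entries, rounded to integers. Then polynomial-size circuits have negligible advantage in distinguishing $(\mathbf B,\mathbf B\mathbf s+\mathbf w\bmod p)$ from a uniform pair.

By Regev's reduction [22], this holds if approximating the shortest vector length in worst-case lattices within polynomial factors is hard for polynomial-size quantum circuits. We use the assumption only in Section V.

From now on we fix $\varepsilon\in(0,1)$, write $N=N_x$, take $N$ sufficiently large, and set

$$d=2\lfloor N^{1/200}/2\rfloor,\qquad k=d^2,\qquad K=8k.$$

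"With high probability" means with probability $1-o(1)$. The vector $\mathbf v_U$ agrees with $\mathbf v$ on $U$ and vanishes elsewhere.

## III. Sparse Hashing: Recovery up to a Few Amplitudes

Let $\Lambda$ be a sufficiently large absolute integer, and put

$$B=\Lambda K,\qquad D=\left\lceil \frac{9\log N}{5\log\Lambda}\right\rceil,\qquad \theta=\Lambda^{-100},\qquad s=\lfloor\theta K\rfloor .$$

The matrix $\mathbf H\in\{0,1\}^{DB\times N}$ consists of $D$ tables of $B$ rows. Each column has a single one in each table, placed uniformly and independently. A column *meets* the rows containing its ones, and $\Gamma(U)$ is the set of rows met by the columns in $U$.

The value of $D$ is large enough that the rows met by a support nearly identify it. It is also small enough that many sparse vectors cancel completely.

To describe those vectors, fix $k$ disjoint blocks of $q=\lfloor N/k\rfloor$ coordinates. A *pattern* is a vector with exactly one nonzero entry in each block and none elsewhere. That entry is $+1$ in the first $k/2$ blocks and $-1$ in the others. Let $\mathcal C$ be the set of patterns in $\ker\mathbf H$.

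**Lemma 1.** *There is an absolute constant $f>0$ such that the following hold with high probability.*

*(P1) If $|U|\le6K$, then $|\Gamma(U)|\ge0.4D|U|$.*

*(P2) If $|U|\le\theta K$, then $|\Gamma(U)|\ge0.99D|U|$.*

*(P3) Let $\mathbf v$ be $K$-sparse, let $\sigma>0$, and let $J\subseteq\operatorname{supp}\mathbf v$ have size $s$. Suppose each column in $J$ meets at least $0.2D$ rows $r$ with $|(\mathbf H\mathbf v)_r|\le\sigma$. Then, for some $j\in J$, more than $fs$ indices $i\in J$ satisfy $|v_i-v_j|\le2\sigma$.*

*(P4) The set $\mathcal C$ is nonempty, and at most $N^{-0.03\varepsilon k}|\mathcal C|^2$ ordered pairs in $\mathcal C$ have inner product at least $\varepsilon k/2$.*

*Proof:* **(P1) and (P2).** Expose the $D|U|$ ones of a fixed set $U$ in turn. Each falls in an occupied row with conditional probability at most $|U|/B$. Hence

$$\Pr\{|\Gamma(U)|<(1-\beta)D|U|\}\le \big(2(|U|/B)^{\beta}\big)^{D|U|}.$$

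There are at most $N^u\le\Lambda^{5Du/9}$ sets of size $u$. For large $\Lambda$, both $2(6/\Lambda)^{0.6}\Lambda^{5/9}$ and $2(\theta/\Lambda)^{0.01}\Lambda^{5/9}$ are at most $1/2$. Each property thus fails with probability at most $\sum_{u\ge1}2^{-Du}=o(1)$.

We record a consequence of (P2). Since $a\le2(a-1)$ for $a\ge2$, every $U$ with $|U|\le\theta K$ satisfies

$$\#\{\text{ones of }U\text{ in rows met by at least two columns of }U\}\le0.02D|U|. \tag{2}$$

**(P3).** Suppose (P2) holds and $(\mathbf v,\sigma,J)$ violates (P3). Take a set $S\supseteq\operatorname{supp}\mathbf v$ of size $K$, and define

$$L_j=\{r:|v_j+(\mathbf H\mathbf v_{S\setminus J})_r|\le\sigma\},\qquad j\in J.$$

If $L_i$ and $L_j$ intersect, then $|v_i-v_j|\le2\sigma$. Each row therefore belongs to at most $fs$ of these sets, and

$$\sum_{j\in J}|L_j|\le fsDB. \tag{3}$$

By (2), there are at least $0.18Ds$ pairs $(j,r)$ such that column $j\in J$ meets a row $r\in L_j$.

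Now fix $S$ and $J$, and condition on the columns in $S\setminus J$. The family $(L_j)$ is determined by the signs of $2sDB$ linear forms in the $K+1$ variables $(\mathbf v_S,\sigma)$. Any $a$ linear forms in $b$ variables have at most $(2a+1)^b$ sign patterns. So at most $N^K$ families can arise, whatever the value of $\sigma$.

The columns in $J$ are independent of this collection of families. For a fixed family satisfying (3), the number of pairs $(j,r)$ above is a sum of independent indicators with mean at most $fsD$. By the Chernoff bound, it reaches $0.18Ds$ with probability at most $(16f)^{0.18Ds}$.

Choose $f$ so that $(16f)^{0.09\theta}\le\Lambda^{-4}$. A union bound over $S$, $J$ and the families gives failure probability at most $N^{3K}\Lambda^{-4DK}=o(1)$.

**(P4).** Let $\psi$ be the characteristic function of a random column, defined on the torus with its uniform probability measure. A fixed pattern lies in $\ker \mathbf H$ with probability $\int|\psi|^k$. Write this probability as $\rho^{-k}$.

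In one table, $k/2$ columns have at most $\binom{B+k/2}{k/2}\le(17e\Lambda)^{k/2}$ possible sums. By Cauchy–Schwarz, two independent such sums agree with probability at least $(17e\Lambda)^{-k/2}$. For large $\Lambda$, it follows that

$$\rho\le(17e\Lambda)^{D/2}\le N^{0.91},\qquad \rho/q\le N^{-0.07}.$$

Let patterns $\mathbf c,\mathbf c'$ share $t$ positions, so that $\langle\mathbf c,\mathbf c'\rangle=t$. Condition on the columns used by $\mathbf c$. By Fourier inversion and Hölder's inequality, $\mathbf H\mathbf c'=\mathbf 0$ has conditional probability at most

$$\int|\psi|^{k-t}\le\rho^{-(k-t)}.$$

At most a fraction $\binom kt q^{-t}$ of all pairs of patterns share exactly $t$ positions. So the expected number of such pairs in $\mathcal C$ is at most

$$(\mathbb E|\mathcal C|)^2\binom kt N^{-0.07t}. \tag{4}$$

Summing over all $t$ gives $\mathbb E|\mathcal C|^2\le(1+o(1))(\mathbb E|\mathcal C|)^2$. Hence $|\mathcal C|\ge\frac12\mathbb E|\mathcal C|$ with high probability.

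Finally, sum (4) over $t\ge\varepsilon k/2$ and apply Markov's inequality. With high probability, the fraction of pairs in (P4) is at most $4N2^kN^{-0.035\varepsilon k}\le N^{-0.03\varepsilon k}$. ∎

We fix a matrix $\mathbf H$ satisfying (P1)–(P4) for the rest of the paper. The next two lemmas invert it on a known support using only small integer coefficients.

**Lemma 2.** *Let $|U|\le\theta K$, and let $\Omega$ be a set of rows such that each column in $U$ meets at least $0.2D$ rows of $\Omega$. One can compute in polynomial time an integer matrix $\mathbf F_U$ with $\mathbf F_U\mathbf H\mathbf v=\mathbf v$ for all $\mathbf v$ supported on $U$. It is supported on $U\times\Omega$, and the absolute values of its entries sum to at most $2|U|$.*

*Proof:* By (2), every nonempty subset of $U$ has a column with at least $0.98D$ rows met by no other column of that subset. Order $U$ by repeatedly removing such a column.

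Say that $j$ *owns* a row if $j$ is the last column of $U$ meeting it. Each column fails to own at most $0.02D$ of its rows. It therefore owns at least $0.18D$ rows of $\Omega$. For any such row $r$,

$$v_j=(\mathbf H\mathbf v)_r-\sum_{i\in U\setminus\{j\}}H_{ri}v_i,$$

and only earlier columns contribute to the sum. Define recursively

$$w_j=1+\min_r\sum_{i\in U\setminus\{j\}}H_{ri}w_i,$$

where $r$ ranges over the rows of $\Omega$ owned by $j$. Using a minimizing row for each $j$, we express $v_j$ as an integer combination of entries of $(\mathbf H\mathbf v)_\Omega$. Its coefficients have absolute sum at most $w_j$. Bounding each minimum by an average gives

$$\sum_jw_j\le|U|+\frac{0.02D}{0.18D}\sum_iw_i .$$

Thus $\sum_jw_j\le2|U|$. ∎

**Lemma 3.** *Let $|P|\le5K$. One can compute in polynomial time a set $P_0\subseteq P$ with $|P_0|\le5/\theta$ and integer matrices $\mathbf F,\mathbf F'$ such that*

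$$\mathbf v=\mathbf F\mathbf H\mathbf v+\mathbf F'\mathbf v_{P_0}$$

*for all $\mathbf v$ supported on $P$. The entries of both matrices are at most $N^{O(1)}$ in absolute value, with an absolute exponent, and their rows outside $P$ vanish.*

*Proof:* We express the coordinates in rounds. Let $U$ be the set still to be expressed. By subtraction, $\mathbf H\mathbf v_U$ is already expressed. If $|U|\le\theta K$, finish by Lemma 2, with $\Omega$ the set of all rows.

Otherwise, let $n_1,n_2,n_3$ count the rows met by one, two, and at least three columns of $U$. We have $n_1+2n_2+3n_3\le D|U|$, while (P1) gives $n_1+n_2+n_3\ge0.4D|U|$. Hence

$$2n_1+n_2\ge0.2D|U|. \tag{5}$$

Regard the rows counted by $n_2$ as the edges of a multigraph on $U$. Each edge supplies the sum of its two endpoint values.

If some component has more than $\theta K$ vertices, put one of them in $P_0$. Propagation along a spanning tree then expresses the whole component.

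If there is no such component, applying (P2) to each component gives $n_2\le0.01D|U|$. By (5), at least $0.09|U|$ columns then have a row to themselves. Their values are entries of $\mathbf H\mathbf v_U$.

Each round removes at least $0.09\theta K$ columns, so the number of rounds is bounded by an absolute constant. Each round multiplies the coefficient bound by at most a fixed power of $N$. Each element of $P_0$ accounts for more than $\theta K$ columns, which bounds $|P_0|$. ∎

We can now state the structural result on which the paper rests.

**Theorem 1.** *(Few Amplitudes) There are absolute integer constants $R,C_0$ and a polynomial-time procedure with the following property. Let $\mathbf x$ be $K$-sparse with $\|\mathbf x\|_2\le1$. Given $\mathbf H$, $\tau>0$ and $\mathbf y$ with $\|\mathbf y-\mathbf H\mathbf x\|_\infty\le\tau$, the procedure returns $\mathbf x_0$ such that*

$$\mathbf x-\mathbf x_0=\mathbf Z\mathbf g+\boldsymbol\xi. \tag{6}$$

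*Here $\mathbf g\in[-1,1]^R$ and $\|\boldsymbol\xi\|_\infty\le N^{C_0}\tau$. The matrix $\mathbf Z\in\mathbb Z^{N\times R}$ has at most $6K$ nonzero rows, and its entries are bounded by $N^{C_0}$. If $\mathbf y=\mathbf 0$, then $\mathbf x_0=\mathbf 0$.*

*Proof:* Mark the rows with $|y_r|>\tau$. There are at most $KD$ of them. Start with $P=\emptyset$. While some column outside $P$ meets more than $0.8D$ marked rows, add it to $P$ and mark all its rows.

Throughout this process, $|\Gamma(P)|\le KD+0.2D|P|$. By (P1), $|P|$ cannot reach $5K+1$. When the process stops, apply Lemma 3 and return $\mathbf x_0=\mathbf F\mathbf y$.

Let $\Omega$ be the set of unmarked rows, and let $\mathbf v=\mathbf x-\mathbf x_P$. Every column outside $P$ meets at least $0.2D$ rows of $\Omega$. No column of $P$ meets $\Omega$, so

$$|(\mathbf H\mathbf v)_r|\le2\tau\qquad(r\in\Omega). \tag{7}$$

For the analysis, we group the support of $\mathbf v$ into clusters. As long as at least $s$ indices remain, apply (P3) to $s$ of them with $\sigma=2\tau$. This removes a cluster of more than $fs$ indices whose values are within $4\tau$ of one entry of $\mathbf v$. At most $2/(f\theta)$ clusters are formed, and the remaining set $U$ has fewer than $s$ elements.

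Write $\mathbf v-\mathbf v_U=\mathbf Z'\mathbf g'+\boldsymbol\xi'$. The columns of $\mathbf Z'$ are the cluster indicators, $\mathbf g'$ lists the cluster centres, and $\|\boldsymbol\xi'\|_\infty\le4\tau$. Lemma 2 gives

$$\mathbf v=(\mathbf I-\mathbf F_U\mathbf H)(\mathbf Z'\mathbf g'+\boldsymbol\xi')+\mathbf F_U\mathbf H\mathbf v .$$

By (7), the entries of the last term are at most $4K\tau$ in absolute value. Lemma 3, applied to $\mathbf x_P$, gives

$$\mathbf x-\mathbf x_0=(\mathbf I-\mathbf F\mathbf H)\mathbf v+\mathbf F'\mathbf x_{P_0}-\mathbf F(\mathbf y-\mathbf H\mathbf x).$$

Substituting the first identity into the second yields (6). The vector $\mathbf g$ consists of $\mathbf g'$ and the entries of $\mathbf x$ on $P_0$, padded with zeros to length $R=\lceil2/(f\theta)+5/\theta\rceil$. All nonzero rows of $\mathbf Z$ lie in $P\cup\operatorname{supp}\mathbf x$. ∎

The procedure does not find $\mathbf Z$ or $\mathbf g$. Indeed, by (P4), $N^{\Omega(k)}$ sparse vectors have the same image under $\mathbf H$. The theorem shows that this ambiguity is discrete, apart from $R$ real numbers that can be searched on a grid.

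## IV. Error Bounds for Deep Networks

We resolve the discrete ambiguity with a few more rows. Put

$$n=\lfloor\varepsilon k/(1000R)\rfloor .$$

Choose a prime $p_0\in(N,2N]$. Let $\mathbf V$ be the $12K\times N$ integer matrix with entries $j^a\bmod p_0$, where $0\le a<12K$ and $1\le j\le N$. The next lemma combines Reed–Solomon decoding with a standard type of lattice trapdoor (compare [15]).

**Lemma 4.** *For every positive integer $M\le N^{O(1)}$ there is a prime $p\le N^{O(1)}$ with the following property. Let $\mathbf G$ be uniform in $\{0,\dots,p-1\}^{n\times12K}$. With high probability there is a polynomial-size circuit, depending on $\mathbf G$, that recovers every $6K$-sparse $\mathbf z\in\mathbb Z^N$ with $\|\mathbf z\|_\infty\le M$ from $\mathbf G\mathbf V\mathbf z$.*

*Proof:* The vector $\mathbf u=\mathbf V\mathbf z$ satisfies $\|\mathbf u\|_1\le Q:=N^2M$. Let $p$ be the least prime exceeding $(32Q^2)^{12K/(n-1)}$. The exponent is bounded, so $p\le N^{O(1)}$. Put $b=\lfloor p/(4Q)\rfloor$.

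For each $i\le12K$, we seek $\mathbf t_i\in\mathbb Z_p^n$ with

$$\mathbf G^{\mathsf T}\mathbf t_i\equiv b\,\boldsymbol\delta_i+\mathbf l_i\pmod p,\qquad\|\mathbf l_i\|_\infty\le p/(16Q^2),$$

where $\boldsymbol\delta_i$ is the $i$th coordinate vector.

Consider the $p^{n-1}$ candidates whose first entry is one. They are pairwise linearly independent, so their images are uniform and pairwise independent. The expected number of successful candidates is at least $p^{n-1}(16Q^2)^{-12K}\ge2^{12K}$. By Chebyshev's inequality, all the $\mathbf t_i$ exist with probability at least $1-12K2^{-12K}$. We store them in the circuit.

The centred residue of $\langle\mathbf t_i,\mathbf G\mathbf u\rangle$ modulo $p$ is $bu_i+\langle\mathbf l_i,\mathbf u\rangle$, because this integer has absolute value below $p/2$. Since $|\langle\mathbf l_i,\mathbf u\rangle|<b/2$, rounding recovers $u_i$.

Modulo $p_0$, the matrix $\mathbf V$ is a Reed–Solomon parity-check matrix. Syndrome decoding corrects $6K$ errors in polynomial time [24], and so recovers the centred residue $\mathbf z'$ of $\mathbf z$. Repeat with $(\mathbf z-\mathbf z')/p_0$, whose support is no larger and whose image under $\mathbf V$ is known. After $O(\log(2M))$ repetitions we have $\mathbf z$. ∎

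**The measurement matrix.** Start with $M_R=N^{C_0}$. For $r=R,\dots,1$, apply Lemma 4 with $M=M_r$ to obtain a prime $p_r$ and an independent uniform matrix $\mathbf G_r$. Then set

$$\boldsymbol\Phi_r=\mathbf G_r\mathbf V,\qquad\varphi_r=p_rN^3,\qquad M_{r-1}=4\varphi_rM_r^2 .$$

The products are taken over the integers. Every row of $\boldsymbol\Phi_r$ has $\ell_1$ norm at most $\varphi_r$. Since $R$ is constant, all these numbers are $N^{O(1)}$.

Let $\mathbf A_0$ be the matrix obtained by stacking $\mathbf H,\boldsymbol\Phi_1,\dots,\boldsymbol\Phi_R$. It has $N_y=DB+Rn=O(k\log N)$ rows. Call it *good* if all $R$ circuits of Lemma 4 exist, which happens with high probability.

**Lemma 5.** *There is a deterministic integer $\Pi\le N^{O(1)}$ such that $\|\mathbf A_0\|\le\Pi$ always, and the following hold whenever $\mathbf A_0$ is good.*

*(a) Let $\tau\in(0,1]$, let $\mathbf x$ be $K$-sparse with $\|\mathbf x\|_2\le1$, and let $\|\mathbf y-\mathbf A_0\mathbf x\|_2\le\tau$. Using the stored circuits, one can compute a list containing a vector within $\Pi\tau$ of $\mathbf x$ in $\ell_2$. The time is polynomial in $N/\tau$ and the input length.*

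*(b) Every $K$-sparse $\mathbf v$ satisfies $\|\mathbf v\|_2\le\Pi\|\mathbf A_0\mathbf v\|_2$.*

*Proof:* Compute $\mathbf x_0$ by Theorem 1. Define

$$\alpha_R=M_R\tau,\qquad\Delta_r=8\varphi_r\alpha_r,\qquad\alpha_{r-1}=2M_r\Delta_r .$$

An *$r$-representation* is an identity (6) in which $\mathbf g\in[-1,1]^r$, $\|\boldsymbol\xi\|_\infty\le\alpha_r$, and $\mathbf Z$ is an integer matrix with at most $6K$ nonzero rows and entries bounded by $M_r$. Theorem 1 provides an $R$-representation.

Call an $r$-representation *separated* if $|\langle\mathbf a,\mathbf g\rangle|>\Delta_r$ for all nonzero $\mathbf a\in\mathbb Z^r$ with $\|\mathbf a\|_\infty\le2\varphi_rM_r$. Suppose that some $\mathbf a$ violates this, and relabel so that $a_r\ne0$. With $\mathbf z_i$ denoting the columns of $\mathbf Z$,

$$\mathbf Z\mathbf g=\sum_{i<r}(a_r\mathbf z_i-a_i\mathbf z_r)\frac{g_i}{a_r}+\frac{\langle\mathbf a,\mathbf g\rangle}{a_r}\mathbf z_r .$$

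The new columns have entries bounded by $M_{r-1}$, and the total error is at most $\alpha_r+M_r\Delta_r\le\alpha_{r-1}$. This is an $(r-1)$-representation. So either $\|\mathbf x-\mathbf x_0\|_\infty\le\alpha_0$, or there is a separated representation with $r\ge1$.

Put $\mathbf x_0$ in the list. For each $r\ge1$, enumerate $\hat{\mathbf g}$ in a dyadic grid of polynomial size that approximates $[-1,1]^r$ within $\tau/(r\varphi_rM_r)$ in $\ell_\infty$. For each guess, do the following:

1. Subtract $\boldsymbol\Phi_r\mathbf x_0$ from the block of $\mathbf y$ belonging to $\boldsymbol\Phi_r$.
2. For each entry of the result, find the $\mathbf a\in\mathbb Z^r$ with $\|\mathbf a\|_\infty\le\varphi_rM_r$ for which $\langle\mathbf a,\hat{\mathbf g}\rangle$ is nearest to that entry. Exhaustive search takes polynomial time.
3. Use these vectors as the rows of a matrix, and decode its columns by Lemma 4 to obtain $\hat{\mathbf Z}$.
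4. Add $\mathbf x_0+\hat{\mathbf Z}\hat{\mathbf g}$ to the list.

Consider a separated representation and a grid point approximating its $\mathbf g$. In step 2, the true row of $\boldsymbol\Phi_r\mathbf Z$ has discrepancy at most $\varphi_r\alpha_r+2\tau\le3\Delta_r/8$. By separation, every other choice has discrepancy above $5\Delta_r/8$. Hence $\hat{\mathbf Z}=\mathbf Z$, and the listed vector is within $\alpha_r+\tau\le\alpha_0$ of $\mathbf x$ in $\ell_\infty$.

The ratio $\alpha_0/\tau$ is $N^{O(1)}$ and does not depend on $\tau$. Choosing $\Pi\ge\sqrt N\alpha_0/\tau$, and large enough to bound $\|\mathbf A_0\|$, proves (a).

For (b), suppose that a $K$-sparse unit vector has $\|\mathbf A_0\mathbf v\|_2<1/\Pi$. Apply the argument above with $\mathbf y=\mathbf 0$ and $\|\mathbf A_0\mathbf v\|_2<\tau<1/\Pi$. Then $\mathbf x_0=\mathbf 0$, and for the correct guess step 2 returns only zero rows. The accurate list element is therefore $\mathbf 0$. This gives $1\le\Pi\tau$, a contradiction. ∎

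Our measurement matrix is

$$\mathbf A=32N\Pi^3\mathbf A_0. \tag{8}$$

It has integer entries and norm $N^{O(1)}$.

**Theorem 2.** *(Uniform Recovery) There is a constant $C=C(\varepsilon)$ such that, with high probability, the matrix (8) has the following property. For every $\eta\in(0,1/2]$ there is a ReLU network $\Xi$ of size at most $S=(N\log_2(1/\eta))^C$ with*

$$\|\Xi(\mathbf A\mathbf x+\mathbf e)-\mathbf x\|_2\le\eta\qquad\text{for all }\mathbf x\in\mathcal X,\ \|\mathbf e\|_2\le\eta .$$

*The same holds for $2k$-sparse vectors in the unit ball.*

*Proof:* Assume that $\mathbf A_0$ is good, and set $\tau=1/(16\Pi^3)$. Let $\mathcal T_a$ keep the $a$ entries of largest magnitude. If $\mathbf v$ is $a$-sparse, then $\|\mathcal T_a\mathbf w-\mathbf v\|_2\le2\|\mathbf w-\mathbf v\|_2$.**A coarse decoder.** Let $\mathbf v$ be $4k$-sparse with $\|\mathbf v\|_2\le1$, and let $\|\mathbf y'-\mathbf A_0\mathbf v\|_2\le\tau$. Apply $\mathcal T_{4k}$ to each element of the list in Lemma 5. Let $\mathcal D(\mathbf y')$ be the resulting vector with the smallest $\ell_2$ residual.

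That residual is at most $\tau+2\Pi^2\tau$. Since $\mathcal D(\mathbf y')-\mathbf v$ is $K$-sparse, Lemma 5(b) gives

$$\|\mathcal D(\mathbf y')-\mathbf v\|_2\le\Pi(2\tau+2\Pi^2\tau)\le1/4 .$$

**Refinement.** Let $\mathbf x$ be $2k$-sparse in the unit ball, and suppose $\|\tilde{\mathbf y}-\mathbf A\mathbf x\|_2\le2\eta$. Then $\mathbf y'=\tilde{\mathbf y}/(32N\Pi^3)$ is within $\tau\eta/N$ of $\mathbf A_0\mathbf x$. Starting from $\mathbf x^0=\mathbf 0$, iterate

$$\mathbf x^{j+1}=\mathcal T_{2k}\Big(\mathbf x^j+2^{-j}\mathcal D\big(2^j(\mathbf y'-\mathbf A_0\mathbf x^j)\big)\Big).$$

If $\|\mathbf x-\mathbf x^j\|_2\le2^{-j}$ and $2^j\le N/\eta$, the coarse guarantee gives $\|\mathbf x-\mathbf x^{j+1}\|_2\le2^{-j-1}$. After $\lceil\log_2(N/\eta)\rceil$ steps, the error is at most $\eta/N$.

List elements are integer combinations of input entries and grid values, so bit lengths stay polynomial. For dyadic inputs with $O(\log(N/\eta))$ bits per entry, the whole decoder is a Boolean circuit of size polynomial in $N$ and $\log(1/\eta)$. After rounding its output to dyadic numbers, each coordinate has error at most $2\eta/N$.

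**Conversion to a network.** The gates $[a+b-1]_+$ and $1-a$ simulate the circuit exactly on bits. It remains to extract bits from a real input by a continuous map. We use shifted copies and a median, as in [23].

Choose powers of two $Y\ge\|\mathbf A\|+1$, $h\le\eta/\sqrt{N_y}$ and $T>2N_y$, each within a factor two of its bound. For $0\le t<T$, copy $t$ computes the binary digits of

$$\lfloor (y_i+Y)/h+t/T\rfloor$$

by successive comparisons. Each comparison $\mathbf 1\{a\ge0\}$ is replaced with $[2Ta+1]_+-[2Ta]_+$.

The digits are exact unless the number being rounded has fractional part above $1-1/(2T)$. For each $i$, this happens for at most one $t$. So all but at most $N_y$ copies obtain a dyadic vector $\tilde{\mathbf y}$ with $\|\tilde{\mathbf y}-\mathbf y\|_2\le\eta$.

Run the circuit in every copy and take the coordinatewise median. This can be done by a sorting network of minima and maxima, both of which ReLUs compute exactly. More than half of the copies are accurate, so the final error is at most $\sqrt N\cdot2\eta/N\le\eta$. ∎

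The size bound controls generalization. In the next statement, network outputs are projected onto the unit ball, which cannot increase the loss.

**Corollary 1.** *Let $\mathbf A$, $\eta$ and $S$ be as in Theorem 2, and let $\mu$ be any data distribution. Let $\hat\Xi$ minimize the empirical loss over networks of size at most $S$. With probability at least $1-\zeta$ over $m$ samples,*

$$l_{\exp}(\hat\Xi)\le\eta+\sqrt{\frac{2(S+2)\log2+2\log(1/\zeta)}{m}} .$$

*Proof:* There are at most $2^{S+1}$ such networks, and their losses lie in $[0,2]$. By Hoeffding's inequality and a union bound, the square root bounds $|l_{\exp}-l_{\rm emp}|$ for all of them. Theorem 2 gives $l_{\rm emp}(\hat\Xi)\le\eta$. ∎

For these matrices, this is the noise-limited behaviour proposed in [1, (15)]. It needs only polynomially many samples and no memorization hypothesis.

## V. Error Bounds for Efficient Algorithms

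Let $\mu_*$ be the law of $\mathbf c/\sqrt k$, where $\mathbf c$ is uniform in $\mathcal C$. It is supported on rational unit vectors in $\mathcal X$. Since $\mathbf H$ is fixed, $\mu_*$ does not depend on the realization of $\mathbf A$.

**Theorem 3.** *(Failure of Efficient Algorithms) Suppose Assumption 1 holds, and let $\mathbf A$ be the random matrix (8). Let an efficient algorithm receive $\mathbf A$, the noiseless observation $\mathbf A\mathbf x$ and training pairs $(\mathbf x_i,\mathbf A\mathbf x_i)$, with all signals drawn independently from $\mu_*$. For all sufficiently large $N$, its output satisfies*

$$\mathbb E\|\hat{\mathbf x}-\mathbf x\|_2\ge1-\varepsilon .$$

*The expectation is over the matrix, the signals and the algorithm's randomness.*

*Proof:* Define $\chi=\langle\hat{\mathbf x},\mathbf x\rangle^2/\|\hat{\mathbf x}\|_2^2$, with $\chi=0$ if $\hat{\mathbf x}=\mathbf 0$. Then $\chi\in[0,1]$ and

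$$\|\hat{\mathbf x}-\mathbf x\|_2\ge\sqrt{1-\chi}\ge1-\chi.$$

It suffices to show that $\mathbb E\chi\le\varepsilon/2+o(1)$.

**Changing the ensemble.** Replace each $\mathbf G_r$ with

$$\tilde{\mathbf G}_r=\mathbf B_r\mathbf S_r+\mathbf E_r\bmod p_r .$$

Here $\mathbf B_r\in\mathbb Z_{p_r}^{n\times d}$ and $\mathbf S_r\in\mathbb Z_{p_r}^{d\times12K}$ are uniform, and $\mathbf E_r$ has independent rounded $\mathcal N(0,d)$ entries. Both $N$ and the $p_r$ are polynomial in $d$. Replacing one column at a time shows, by Assumption 1, that the two ensembles are computationally indistinguishable.

The replacement changes $\mathbb E\chi$ by $o(1)$. Otherwise, since the signals are independent of the matrices, some fixed choice of test and training signals would give at least the same change. A circuit storing those signals could run the algorithm and accept with probability $\chi$, up to negligible rounding. It would distinguish the two ensembles. We may therefore work in the modified ensemble.

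**Counting observations.** With high probability, all entries of the $\mathbf E_r$ are at most $N$ in absolute value. Fix such matrices.

For $\mathbf c\in\mathcal C$, we have $\mathbf H\mathbf c=\mathbf 0$, and $\mathbf u=\mathbf V\mathbf c$ satisfies $\|\mathbf u\|_1\le N^2$. The integer vector $\tilde{\mathbf G}_r\mathbf u$ is determined by

$$\mathbf S_r\mathbf u\bmod p_r,\qquad\mathbf E_r\mathbf u,\qquad\lfloor\tilde{\mathbf G}_r\mathbf u/p_r\rfloor .$$

These take at most $p_r^d$, $(2N^3+1)^n$ and $(2N^2+1)^n$ values, respectively. Since $d=o(n)$, the observation takes at most

$$N^{7Rn}\le W:=N^{0.007\varepsilon k}$$

values. It thus partitions $\mathcal C$ into at most $W$ classes.

**Bounding the correlation.** Given all the algorithm's inputs, $\mathbf x$ is uniform on its class. Let $\mathbf x'$ be a conditionally independent draw from the same class.

Classes with fewer than $|\mathcal C|/W^2$ elements have total probability at most $1/W$. Each ordered pair within any other class occurs as $(\mathbf x,\mathbf x')$ with probability at most $W^2/|\mathcal C|^2$. By (P4),

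$$\Pr\{\langle\mathbf x,\mathbf x'\rangle\ge\varepsilon/2\}\le W^{-1}+W^2N^{-0.03\varepsilon k}=o(1).$$

Inner products of patterns are nonnegative, so $\mathbb E\langle\mathbf x,\mathbf x'\rangle^2\le\varepsilon^2/4+o(1)$.

Let $\boldsymbol\Sigma$ be the conditional expectation of $\mathbf x\mathbf x^{\mathsf T}$ given the inputs. Whatever direction the algorithm outputs, the conditional expectation of $\chi$ is at most $\|\boldsymbol\Sigma\|\le\|\boldsymbol\Sigma\|_F$. Therefore

$$\mathbb E\chi\le\big(\mathbb E\|\boldsymbol\Sigma\|_F^2\big)^{1/2}=\big(\mathbb E\langle\mathbf x,\mathbf x'\rangle^2\big)^{1/2}\le\varepsilon/2+o(1).\qquad∎$$

The exponent $1/100$ was chosen only to simplify Section III.

**Corollary 2.** *Let $T\le N^{O(1)}$ be a perfect square. There is an ensemble with signal length $N_x=NT$, sparsity $kT$, $O(kT\log N_x)$ rows and polynomially bounded norm for which the conclusions of Theorem 2 on $\mathcal X$ and of Corollary 1 hold. Under Assumption 1, so does that of Theorem 3. In particular, the sparsity can be $N_x^{\kappa+o(1)}$ for any fixed $\kappa\in[1/100,1)$.*

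*Proof:* Arrange the signal in $N$ groups $(x_{j,t})_{t\le T}$. Let $\partial\mathbf x$ list the differences of consecutive entries within each group. It is $2kT$-sparse.

There is a sign matrix $\boldsymbol\Psi$ with $O(kT\log N_x)$ rows from which iterative hard thresholding recovers every $2kT$-sparse vector. The iteration converges geometrically, down to a constant multiple of the noise [2, Chs. 6 and 9]. We measure

$$\lambda\boldsymbol\Psi\partial\mathbf x\qquad\text{and}\qquad\lambda\mathbf A(x_{j,1})_{j\le N},$$

where $\lambda$ is a sufficiently large fixed power of $N$.

Let $u_j$ be the lower median of group $j$. A nonzero median requires at least $T/2$ nonzero entries, so $\mathbf u$ is $2k$-sparse. Also $\|\mathbf u\|_2\le1$.

The first block determines all offsets $x_{j,t}-u_j$ within $N^{O(1)}\eta/\lambda$, because the median commutes with shifts and is $1$-Lipschitz in $\ell_\infty$. The second block then determines $\mathbf A\mathbf u$ within $N^{O(1)}\eta/\lambda$. The circuit from the proof of Theorem 2 recovers $\mathbf u$, and hence $\mathbf x$, within $N^{O(1)}\eta/\lambda\le\eta/N_x$. The conversion to a network and the proof of Corollary 1 are unchanged.

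For the lower bound, repeat each entry of a sample from $\mu_*$ exactly $T$ times and divide by $\sqrt T$. The first block vanishes, and the second is a known multiple of the original observation. Averaging an estimate within groups does not increase its error, so Theorem 3 applies. ∎

Under Assumption 1, Theorem 3 applies to BPDN with any efficiently computed weights or preconditioner. It applies equally to any network trained in polynomial time. The minimization in Corollary 1 therefore needs few samples but cannot be carried out efficiently. The only expensive step in building the network is finding the vectors $\mathbf t_i$ of Lemma 4, and this is done once for all signals.

Some complexity assumption is unavoidable. By Lemma 5(b), any $k$-sparse vector with a sufficiently small residual is accurate, and one could be found in polynomial time if $\mathrm P=\mathrm{NP}$.

## VI. Conclusions

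Under LWE, the advantage of networks proposed in [1] does occur in the sparse model of that paper. For the matrices constructed here, a polynomial-size network recovers every real sparse vector to the noise level, while efficient algorithms gain almost nothing over the zero estimate on a fixed signal distribution.

The result has three limitations. The matrices are designed for the purpose, the polynomial exponents are very large, and the noise amplification is polynomial once the matrix is normalized. We do not know whether the same separation holds with constant amplification, or for real sparse vectors under independent Gaussian measurements.
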